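\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\epsF}{\mathcal{F}_{d,n}^\varepsilon}
\newcommand{\F}{\mathcal{F}_{d,n}}
\newcommand{\G}{\mathcal{G}_{d,n}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\title{The Exact Order of the Paulsen Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

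\maketitle

\begin{abstract}
The Paulsen function $f(d,n,\varepsilon)$ is the largest squared distance from an $\varepsilon$-nearly equal-norm Parseval frame of $n$ vectors in dimension $d$ to the set of exact ones. Recent work has focused on bounds that do not involve $n$, which cannot have order below $\varepsilon d$. For coprime $d$ and $n$, bounds that are quadratic in $\varepsilon$, with large polynomial factors, go back to Bodmann and Casazza. We determine $f(d,n,\varepsilon)$ up to absolute constants for all $n>d\ge1$ and $0<\varepsilon<1$, over both $\R$ and $\C$. The answer depends on a modular inverse. For $2\le d\le n/2$, the order is $\varepsilon d$ if $\gcd(d,n)>1$, and is otherwise $\min\{\varepsilon d,\ \varepsilon^2nd^2\log(1+a)\}$, where $a$ is the least positive integer with $an\equiv\pm1\pmod d$. In the latter case we also find the leading constant, provided that $\varepsilon nd\log(1+a)\to0$ and that $n/d$ or $a$ tends to infinity. The proofs combine a rearrangement inequality for Parseval frames with an explicit family of extremal examples.
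\end{abstract}

\section{Introduction}\label{sec:intro}

A sequence of vectors $u_1,\dots,u_n$ in $\R^d$ or $\C^d$ is a \emph{Parseval frame} if $\sum_iu_iu_i^*=I_d$, so that every signal can be recovered from its inner products with the $u_i$ as if they formed an orthonormal basis. The frame is \emph{equal-norm} if its vectors have a common length, which must then be $\sqrt{d/n}$. Frames with both properties are optimally robust to the loss of a coefficient~\cite{HP}. However, the frames obtained by numerical optimization or by random sampling usually have these properties only approximately.

The \emph{Paulsen problem} asks how far such a frame may have to be moved in order to make both properties exact. If they hold up to a relative error $\varepsilon$, we denote the worst-case squared distance by $f(d,n,\varepsilon)$ and call it the \emph{Paulsen function}. Ballas, Karabatman, and Needham~\cite[Section 4]{BKN} recently contrasted two kinds of behavior. When $n$ is large, a \emph{random} nearly equal-norm Parseval frame lies within squared distance $O(\varepsilon^2d)$ of an exact one. When $n=2d$ and $d$ is even, on the other hand, they give frames for which the squared distance has order $\varepsilon d$.

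These examples are perturbations of frames that split into mutually orthogonal pieces. An equal-norm Parseval frame cannot split in this way if $d$ and $n$ are coprime~\cite{DS}, and in that case even the worst-case distance is quadratic in $\varepsilon$~\cite{BC,CFM}. A bound in terms of $\varepsilon$ and $d$ alone therefore cannot describe the Paulsen function. This paper answers the questions that remain: for given $d$ and $n$, at what tolerance does the linear behavior give way to the quadratic behavior, and how large is $f$ on either side?

\subsection{Contributions and Outline}

All results hold over both $\R$ and $\C$. We write $A\lesssim B$ or $A=O(B)$ for an inequality with an absolute constant, and $A\asymp B$ if $A\lesssim B\lesssim A$.

\smallskip

\noindent\textbf{The Order of the Paulsen Function.} Theorem~\ref{thm:main} gives the order of $f(d,n,\varepsilon)$ for all $n>d\ge1$ and $0<\varepsilon<1$. For $2\le d\le n/2$, it reads
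\[
f(d,n,\varepsilon)\asymp
\begin{cases}
\varepsilon d & \text{if }\gcd(d,n)>1,\\[2pt]
\min\{\varepsilon d,\ \varepsilon^2nd^2\log(1+a)\} & \text{if }\gcd(d,n)=1,
\end{cases}
\]
where $a$ is the least positive integer with $an\equiv\pm1\pmod d$. Thus the problem is sensitive to more arithmetic than the greatest common divisor. For instance, if $d\ge3$ is odd and $\varepsilon\le d^{-3}$, then the consecutive values $n=2d$, $2d+1$, $2d+2$ give the three orders $\varepsilon d$, $\varepsilon^2d^3$, $\varepsilon^2d^3\log d$. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\smallskip

\noindent\textbf{The Optimal Constant.} For coprime $d$ and $n$ with $2\le d\le n/2$, Theorem~\ref{thm:sharp} gives the asymptotic formula
\[
f(d,n,\varepsilon)\sim 2n\varepsilon^2\sum_{j=1}^{d-1}\frac{\min\{j,d-j\}^2}{jn\bmod d}.
\]
It holds whenever $\varepsilon nd\log(1+a)\to0$, that is, throughout the range below the transition, provided that $n/d$ or $a$ tends to infinity.

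\smallskip

\noindent\textbf{Application to the Spectral Gap.} For the same pairs $(d,n)$, Corollary~\ref{cor:gap} shows that the smallest spectral gap of an equal-norm Parseval frame has order $1/(nd\log(1+a))$. This is the parameter that controls the analysis of frame scaling in~\cite{KLR}.

\subsection{Related Work}

The closest results are those of Bodmann and Casazza~\cite{BC} and of Casazza, Fickus, and Mixon~\cite{CFM}. For coprime $d$ and $n$, they bound $f$ by $\varepsilon^2$ times a polynomial of high degree in $d$ and $n$. We follow their strategy of moving the frame along a path on which coprimality prevents degeneration. What is new here is a sharp measure of this non-degeneracy (Lemmas~\ref{lem:rearrangement} and~\ref{lem:poincare}), together with matching examples.

Bounds independent of $n$ were obtained by Kwok, Lau, Lee, and Ramachandran~\cite{KLLR} and improved to $20\varepsilon d^2$ by Hamilton and Moitra~\cite{HM}. Ramachandran~\cite{Ram} obtained the order $\varepsilon d$ in restricted ranges of the parameters. The recent preprint~\cite{complex} announces optimal bounds for the complex problem. We have seen only part of it, so we cannot exclude further overlap over $\C$. Theorem~\ref{thm:main} needs the estimate $O(\varepsilon d)$ for all parameters and both fields, and we give a short proof in Section~\ref{sec:linear}, without claiming priority for that estimate. The first half of the proof is a dimension count at a minimizer, of the kind used for low-rank semidefinite programs~\cite{BVB}. The second half is the argument of~\cite{HM}.

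The lower bound $\varepsilon^2d$ appears in~\cite{Cas}. The linear lower bound in~\cite{BKN} builds on an example with $(d,n)=(2,4)$ from~\cite{CFM,Ram}. Our examples exist for all $d\le n/2$, and are relatives of the Spectral Tetris frames of~\cite{CFMWZ} and the eigenstep constructions of~\cite{FMPS}. We bound their distance from the equal-norm Parseval frames by a test function, which avoids having to identify a nearest frame. Bounds of order $\varepsilon^2d$ for random frames are proved in~\cite{KLR,Ram,BKN}.

\section{The Order of the Paulsen Function}\label{sec:main}

In this section, we fix notation, state the main theorem, and reduce it to the case of Parseval frames with $d\le n/2$.

\subsection{Frames, Projections, and Notation}

We regard a frame as a $d\times n$ matrix $U$ with columns $u_i$, and we put $p=d/n$. Let $\epsF$ be the set of frames with
\[
\|UU^*-I_d\|_{\mathrm{op}}\le\varepsilon
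\qquad\text{and}\qquad
\bigl|\|u_i\|^2-p\bigr|\le\varepsilon p\quad\text{for all }i,
\]
and let $\F$ be the set of equal-norm Parseval frames. Distances are measured in the Frobenius norm, and
\[
f(d,n,\varepsilon)\coloneqq\sup_{U\in\epsF}\dist(U,\F)^2 .
\]
We write $g(d,n,\varepsilon)$ for the same supremum taken only over the Parseval frames in $\epsF$.

If $U\in\epsF$, then $V=(UU^*)^{-1/2}U$ is Parseval and satisfies
\begin{equation}\label{eqn:polar}
\|U-V\|_\Fr\le\varepsilon\sqrt d,
\qquad
\bigl|\|v_i\|^2-p\bigr|\le\frac{2\varepsilon}{1-\varepsilon}\,p .
\end{equation}
The Gram matrix $P=V^*V$ of a Parseval frame is an orthogonal projection of rank $d$, and every such projection arises in this way. Let $\G$ be the set of rank $d$ projections with constant diagonal $p$. The following comparison is due, up to constants, to Cahill and Casazza~\cite{CC}.

\begin{lemma}\label{lem:gram}
If $V$ is Parseval and $P=V^*V$, then
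\[
\dist(V,\F)^2\le\dist(P,\G)^2\le2\dist(V,\F)^2 .
\]
\end{lemma}

\begin{proof}
Let $W\in\F$, and let $t_j\in[0,1]$ be the singular values of $VW^*$. The minimum of $\|V-OW\|_\Fr^2$ over linear isometries $O$ is $2\sum_j(1-t_j)$, whereas $\|P-W^*W\|_\Fr^2=2\sum_j(1-t_j^2)$.
\end{proof}

For $m\ge1$, define
\[
a(m,n)\coloneqq\min\{a\in\Z_{\ge0}:\ an\equiv\pm1\ (\mathrm{mod}\ m)\},
\qquad
\kappa(m,n)\coloneqq1+n\log\bigl(1+a(m,n)\bigr).
\]
Both are infinite if $\gcd(m,n)>1$. We have $a(1,n)=0$, and $1\le a(m,n)\le m/2$ if $m\ge2$ is coprime to $n$.

\subsection{The Main Theorem}

\begin{theorem}[Order of the Paulsen Function]\label{thm:main}
Let $n>d\ge1$ and $0<\varepsilon<1$, and put $m=\min\{d,n-d\}$. Then, over $\R$ and over $\C$,
\[
f(d,n,\varepsilon)\asymp\varepsilon^2d+\min\bigl\{m,\ \varepsilon d,\ \varepsilon^2d^2\,\kappa(m,n)\bigr\}.
\]
\end{theorem}

\begin{remark}
For $2\le d\le n/2$, the theorem shows that $f\asymp\varepsilon d$ whenever $\varepsilon\ge1/(nd)$. The linear behavior found in~\cite{BKN} for $n=2d$ therefore occurs at every redundancy $n/d\ge2$, and coprimality helps only at smaller tolerances.
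\end{remark}

Sections~\ref{sec:upper} and~\ref{sec:lower} are devoted to the following special case.

\begin{theorem}[Order for Parseval Frames]\label{thm:parseval}
If $1\le d\le n/2$ and $0<\eta\le1/4$, then
\[
g(d,n,\eta)\asymp\min\bigl\{\eta d,\ \eta^2d^2\,\kappa(d,n)\bigr\}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:parseval}]
Write $\kappa=\kappa(m,n)$ and $M=\min\{m,\varepsilon d,\varepsilon^2d^2\kappa\}$. The isometry $P\mapsto I_n-P$ takes $\G$ to $\mathcal G_{n-d,n}$ and preserves the absolute errors on the diagonal.

For the upper bound we may assume $\varepsilon\le1/2$, since $f\le6d$. Given $U\in\epsF$, let $V$ be as in~\eqref{eqn:polar}, and let $P$ be one of $V^*V$ and $I_n-V^*V$ that has rank $m$. Its diagonal entries are within $\eta m/n$ of $m/n$, where $\eta=4\varepsilon d/m$. By Lemma~\ref{lem:gram}, it suffices to show that $\dist(P,\mathcal G_{m,n})^2\lesssim M$. This squared distance is always at most $2m$. If $\eta\le1/4$, Theorem~\ref{thm:parseval} supplies the other two bounds. If $\eta>1/4$, then $m\le16\varepsilon d$ and $m\le m^2\le256\varepsilon^2d^2$, so $m\lesssim M$.

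For the lower bound, multiplying a frame in $\F$ by $\sqrt{1+\varepsilon}$ and comparing Frobenius norms gives $f\gtrsim\varepsilon^2d$. Next, let $\eta=\min\{\varepsilon d/m,1/4\}$. If $P$ is the Gram matrix of a Parseval frame in $\mathcal F^\eta_{m,n}$, then $P$ or $I_n-P$ is the Gram matrix of a Parseval frame in $\epsF$. Hence
\[
f(d,n,\varepsilon)\ge\tfrac12\,g(m,n,\eta)\gtrsim\min\{\eta m,\eta^2m^2\kappa\}\gtrsim M.\qedhere
\]
\end{proof}

From now on, we assume that $d\le n/2$.

\section{Upper Bounds}\label{sec:upper}

We prove two upper bounds, one quadratic in the tolerance and one linear. The quadratic bound needs a geometric ingredient, which is a Poincar\'e inequality for Parseval frames, and an arithmetic ingredient, which evaluates its constant.

\subsection{Geometric Ingredients}

Let $V$ be a Parseval frame with Gram matrix $P$ and squared norms $c_i=P_{ii}$. For $x\in\R^n$, put $X=\diag(x)$ and define the \emph{energy}
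\begin{equation}\label{eqn:energy}
E_V(x)\coloneqq\|VX(I_n-P)\|_\Fr^2
=\sum_ic_ix_i^2-\|VXV^*\|_\Fr^2
=\sum_{i<i'}|P_{ii'}|^2(x_i-x_{i'})^2 .
\end{equation}
The last equality uses $\sum_{i'}|P_{ii'}|^2=c_i$. Thus $E_V(x)=\langle x,L_Vx\rangle$, where $L_V$ is the Laplacian of the graph with edge weights $|P_{ii'}|^2$.

Given $c\in(0,1)^n$ with sum $d$, we place intervals of lengths $c_1,\dots,c_n$ end to end in $[0,d]$. Their endpoints are the partial sums $\sigma_k=c_1+\dots+c_k$. For $1\le j\le d$, let $k_j$ be the index with $\sigma_{k_j-1}<j\le\sigma_{k_j}$, and put
\[
z_j\coloneqq j-\sigma_{k_j-1},\qquad y_j\coloneqq\sigma_{k_j}-j .
\]
In other words, the integer $j$ cuts the $k_j$-th interval into pieces of lengths $z_j$ and $y_j$. With $k_0=0$, we have $k_0<k_1<\dots<k_d=n$. Finally, let
\[
\varphi(t)\coloneqq\min\{t,d-t\},
\qquad
\Lambda_r(c)\coloneqq\sum_{j=1}^{d-1}\varphi(j)^r\Bigl(\frac1{y_j}+\frac1{z_j}\Bigr)\quad(r=1,2).
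\]

In the next two lemmas, $V$ is a Parseval frame with squared norms $c\in(0,1)^n$, and the indices are ordered so that $x_1\le\dots\le x_n$. We let $\tilde x$ be the step function on $[0,d]$ that equals $x_i$ on $(\sigma_{i-1},\sigma_i]$, and we let $\mu_j=\int_{j-1}^j\tilde x$.

\begin{lemma}[Rearrangement Inequality]\label{lem:rearrangement}
We have
\[
E_V(x)\ge\sum_{j=1}^d\int_{j-1}^j(\tilde x-\mu_j)^2 .
\]
\end{lemma}

\begin{proof}
If $\Pi$ is a $d\times d$ orthogonal projection of rank $r$, then $\tr(\Pi VXV^*)=\sum_ix_i\|\Pi v_i\|^2$. The weights $\|\Pi v_i\|^2$ lie in $[0,c_i]$ and add up to $r$. Such a sum is largest when the weight is placed on the largest $x_i$, so
\[
\tr(\Pi VXV^*)\le\int_{d-r}^d\tilde x=\mu_{d-r+1}+\dots+\mu_d,
\]
with equality for $r=d$. The eigenvalues of $VXV^*$ are therefore majorized by $(\mu_j)$, which gives $\|VXV^*\|_\Fr^2\le\sum_j\mu_j^2$. Since $\sum_ic_ix_i^2=\int_0^d\tilde x^2$, the claim follows from~\eqref{eqn:energy}.
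\end{proof}

\begin{lemma}[Poincar\'e Inequality]\label{lem:poincare}
If $y_j>0$ for all $j<d$, then
\[
\Bigl(\min_{t\in\R}\sum_ic_i|x_i-t|\Bigr)^2\le\bigl(d+\Lambda_2(c)\bigr)E_V(x).
\]
\end{lemma}

\begin{proof}
Since $\tilde x$ is nondecreasing, the minimum equals $\int_0^d\psi\tilde x$, where $\psi(t)=\sign(t-d/2)=-\varphi'(t)$. Define
\[
\xi\coloneqq\psi+\sum_{j=1}^{d-1}\varphi(j)\,\xi_j,
\qquad
\xi_j\coloneqq\frac{\mathbf 1_{(j-z_j,\,j)}}{z_j}-\frac{\mathbf 1_{(j,\,j+y_j)}}{y_j}.
\]
The function $\tilde x$ is constant on $(j-z_j,j+y_j)$, so $\int\xi_j\tilde x=0$. Moreover, $\xi$ has integral zero over each interval $(j-1,j)$, since $\psi$ contributes $\varphi(j-1)-\varphi(j)$ and the sum contributes $\varphi(j)-\varphi(j-1)$. By Lemma~\ref{lem:rearrangement},
\[
\int_0^d\psi\tilde x=\sum_{j=1}^d\int_{j-1}^j\xi\,(\tilde x-\mu_j)\le\|\xi\|_{L^2}\,E_V(x)^{1/2}.
\]
The $\xi_j$ have disjoint supports, and $\int\psi\xi_j\le0$ because $\psi$ is nondecreasing. Hence $\|\xi\|_{L^2}^2\le d+\Lambda_2(c)$.
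\end{proof}

\subsection{Arithmetic Ingredients}

We write $\Lambda_r$ for the value of $\Lambda_r(c)$ at the constant vector $c=(p,\dots,p)$.

\begin{lemma}\label{lem:arith}
Suppose that $d\ge2$ and $\gcd(d,n)=1$, and let $a=a(d,n)$.
\begin{enumerate}
\item[(a)] For the constant vector, $y_j,z_j\ge1/n$ for all $j<d$, and for $r=1,2$,
\[
\Lambda_r=2n\sum_{j=1}^{d-1}\frac{\varphi(j)^r}{jn\bmod d}\asymp nd^r\log(1+a).
\]
\item[(b)] Suppose that $c$ has sum $d$ and $|c_i-p|\le\eta p$ for all $i$, where $\eta nd\le1$. Then $c$ has the same indices $k_j$ as the constant vector, its gaps $y_j,z_j$ for $j<d$ are positive, and $\Lambda_r(c)=(1+O(\eta nd))\Lambda_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the constant vector, $z_j=(jn\bmod d)/n$ and $y_j=z_{d-j}$. This gives the lower bound $1/n$ and the formula. Put $\alpha=a/d\in(0,1/2]$, and let $\|t\|_{\Z}$ be the distance from $t$ to the nearest integer. The substitution $s=jn\bmod d$ gives $j\equiv\pm sa\pmod d$, so that
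\[
\Lambda_r=2nd^r\sum_{s=1}^{d}\frac{\|s\alpha\|_{\Z}^r}{s},
\]
where the term $s=d$ vanishes. Since $\|s\alpha\|_\Z^2\le\|s\alpha\|_\Z$, it is enough to bound the sum from above for $r=1$ and from below for $r=2$. For the upper bound,
\[
\sum_{s=1}^d\frac{\|s\alpha\|_\Z}{s}\le\sum_{s\le1/\alpha}\alpha+\sum_{1/\alpha<s\le d}\frac1s\le2+\log a .
\]
For the lower bound, summing a geometric series shows that, for $N\ge1/\alpha$,
\[
T_N\coloneqq\sum_{s=1}^N\sin^2(\pi s\alpha)\ge\frac N2-\frac1{2\sin\pi\alpha}\ge\frac N2-\frac1{4\alpha}\ge\frac N4 .
\]
Using $|\sin\pi t|\le\pi\|t\|_\Z$ and summation by parts, we obtain
\[
\pi^2\sum_{s=1}^d\frac{\|s\alpha\|_\Z^2}{s}
\ge\frac{T_d}{d}+\sum_{N=1}^{d-1}\frac{T_N}{N(N+1)}
\ge\frac14+\frac14\sum_{1/\alpha\le N<d}\frac1{N+1}
\ge\frac{1+\log(a/2)}4 .
\]
Both bounds have order $\log(1+a)$, because $a\ge1$.

(b) The numbers $c_i-p$ add up to zero, so $|\sigma_k-kp|\le\eta d/2\le1/(2n)$. By (a), the indices $k_j$ do not change, and each $y_j$ and $z_j$ with $j<d$ changes by a factor between $1-\eta nd/2$ and $1+\eta nd/2$.
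\end{proof}

\subsection{The Quadratic Bound}

\begin{proposition}\label{prop:quadratic}
If $d\ge2$, $\gcd(d,n)=1$, and $\eta nd\le1$, then
\[
g(d,n,\eta)\le\frac{\eta^2}{4}\,(d+\Lambda_2)\bigl(1+O(\eta nd)\bigr).
\]
\end{proposition}

\begin{proof}
Let $V_0$ be a Parseval frame with squared norms $p+b_i$, where $|b_i|\le\eta p$. Note that $\sum_ib_i=0$. Let $\mathcal K$ be the compact set of Parseval frames whose squared norms are $p+tb_i$ for some $t\in[0,1]$. Lemma~\ref{lem:arith}(b) applies to every ordering of these norms. Since $|b_i|\le\frac{\eta}{1-\eta}(p+tb_i)$, Lemma~\ref{lem:poincare} gives
\begin{equation}\label{eqn:dual}
\langle b,x\rangle^2\le B\,E_V(x)\quad\text{for all }V\in\mathcal K,\ x\in\R^n,
\qquad B=\eta^2(d+\Lambda_2)\bigl(1+O(\eta nd)\bigr).
\end{equation}
The same lemma shows that, for $V\in\mathcal K$, the kernel of $L_V$ consists of the constant vectors.

For Parseval frames $V$ in a neighborhood of $\mathcal K$, the equation $2L_Vx=-b$ therefore has a unique solution with sum zero, and it depends smoothly on $V$. With this $x$, consider the differential equation
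\[
\dot V=VX(I_n-V^*V),\qquad V(0)=V_0 .
\]
It preserves the Parseval condition, since $\dot VV^*=0$. Moreover, $\frac{d}{dt}\|v_i\|^2=2(L_Vx)_i=-b_i$. The solution thus stays in $\mathcal K$, exists up to time $1$, and satisfies $V(1)\in\F$. Finally, $2E_V(x)=-\langle b,x\rangle$, so~\eqref{eqn:dual} gives $\|\dot V\|_\Fr^2=E_V(x)\le B/4$. The path has length at most $\sqrt B/2$.
\end{proof}

\subsection{The Linear Bound}\label{sec:linear}

\begin{proposition}\label{prop:linear}
If $0<\eta\le1/4$, then $g(d,n,\eta)\le1300\,\eta d$.
\end{proposition}

For a projection $P$ of rank $d$, let $e(P)=\sum_i|P_{ii}-p|$. The proof has two steps. The first reduces $e(P)$ from $\eta d$ to $O(\eta)$, and the second removes the remaining error at the price of a factor $d$.

\begin{lemma}\label{lem:reduce}
Let $0<\eta\le1/4$, and let $P_0$ be a projection of rank $d$ with $|(P_0)_{ii}-p|\le\eta p$ for all $i$. Then there is a projection $P$ of rank $d$ with $\|P-P_0\|_\Fr^2\le12\eta d$ and $e(P)\le258\eta$.
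\end{lemma}

\begin{proof}
Choose a smooth even function $\chi\ge0$ on $(-2\eta p,2\eta p)$ that tends to infinity at the endpoints, with $\chi(t)\le6|t|$ for $|t|\le\eta p$ and $\chi'(t)\ge6$ for $t\ge\eta/n$. Let $P$ minimize
\[
\tfrac12\|P-P_0\|_\Fr^2+\sum_i\chi(P_{ii}-p)=d-\tr(PP_0)+\sum_i\chi(P_{ii}-p)
\]
over the open set of rank $d$ projections on which this is defined. Comparison with $P_0$ gives $\|P-P_0\|_\Fr^2\le12\eta d$. Put $D_i=\chi'(P_{ii}-p)$ and $H=\diag(D)-P_0$.

For $Y=(I-P)YP$, the curve $e^{t(Y-Y^*)}Pe^{-t(Y-Y^*)}$ has first derivative $Y+Y^*$ and second derivative $2(YY^*-Y^*Y)$ at $t=0$. The first-order condition for a minimum says that $H$ commutes with $P$. The second-order condition gives
\begin{equation}\label{eqn:second}
\tr\bigl(H(YY^*-Y^*Y)\bigr)\ge0\qquad\text{whenever $Y+Y^*$ has zero diagonal.}
\end{equation}
Fix $\tau\in\R$, and let $\Pi_+$ and $\Pi_-$ be the spectral projections of $H$ for $(\tau,\infty)$ and $(-\infty,\tau]$. The trace in~\eqref{eqn:second} is negative for every nonzero $Y$ of the form $(I-P)\Pi_-YP\Pi_+$. A zero diagonal imposes at most $n$ real linear conditions, so
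\begin{equation}\label{eqn:count}
\tr(P\Pi_+)\cdot\tr\bigl((I-P)\Pi_-\bigr)\le n .
\end{equation}

For the standard basis vector $e_i$, we have $\|(H-D_iI)e_i\|^2=\|P_0e_i\|^2\le5p/4$. Also, $p/2\le P_{ii}\le3p/2\le3/4$. If $D_i\ge\tau+3$, it follows that $\|\Pi_-e_i\|^2\le p/4$, and so $\|P\Pi_+e_i\|^2\ge p/4$. If $D_i\le\tau-3$, then $\|\Pi_+e_i\|^2\le p/4$, and so $\|(I-P)\Pi_-e_i\|^2\ge1/8$. Therefore~\eqref{eqn:count} implies
\[
\#\{i:D_i\ge\tau+3\}\cdot\#\{i:D_i\le\tau-3\}\le32n/p .
\]
Suppose that at least half of the $D_i$ are nonpositive. Taking $\tau=3$ shows that at most $64/p$ indices satisfy $P_{ii}-p\ge\eta/n$. Since the numbers $P_{ii}-p$ add up to zero,
\[
e(P)=2\sum_i(P_{ii}-p)_+\le2\Bigl(\eta+\frac{64}{p}\cdot2\eta p\Bigr)=258\eta .
\]
Otherwise, we take $\tau=-3$ and argue in the same way with the negative parts.
\end{proof}

The second step is the argument of Hamilton and Moitra~\cite{HM}. We repeat it because we need the conclusion in terms of $e(P)$.

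\begin{lemma}\label{lem:HM}
Every projection $P$ of rank $d$ satisfies $\dist(P,\G)^2\le4d\,e(P)$.
\end{lemma}

\begin{proof}
Write $P=V^*V$. By continuity, we may assume that all $d\times d$ minors of $V$ are nonzero. We first put $V$ in radial isotropic position, following~\cite{Barthe,Forster}. By the Cauchy--Binet formula, the determinant of $M=\sum_ie^{t_i}v_iv_i^*$ tends to infinity as $t\to\infty$ in the hyperplane $\sum_it_i=0$. At a minimizer, $e^{t_i}v_i^*M^{-1}v_i$ does not depend on $i$. With $A=M^{-1/2}$, the vectors $w_i=\sqrt p\,Av_i/\|Av_i\|$ therefore form a frame $W\in\F$.

Let $u_i=\sqrt p\,v_i/\|v_i\|$, so that $\|U-V\|_\Fr^2=\sum_i(\sqrt{P_{ii}}-\sqrt p)^2\le e(P)$. Use an orthonormal eigenbasis of $A$, with the eigenvalues in decreasing order, and let $\Pi_j$ project onto its first $j$ vectors. Then $t_{ij}\coloneqq\|\Pi_jw_i\|^2-\|\Pi_ju_i\|^2$ is nonnegative, and it vanishes for $j=0$ and $j=d$. Corresponding coordinates of $u_i$ and $w_i$ have the same phase, so
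\[
\|u_i-w_i\|^2\le\sum_{j=1}^d\bigl||w_{ij}|^2-|u_{ij}|^2\bigr|=\sum_{j=1}^d|t_{ij}-t_{i,j-1}|\le2\sum_{j=1}^{d-1}t_{ij}.
\]
Since $V$ and $W$ are both Parseval,
\[
\sum_it_{ij}=\sum_i(P_{ii}-p)\frac{\|\Pi_jv_i\|^2}{\|v_i\|^2}\le\frac{e(P)}2 .
\]
Hence $\|U-W\|_\Fr^2\le(d-1)e(P)$ and $\|V-W\|_\Fr^2\le2d\,e(P)$. Now apply Lemma~\ref{lem:gram}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
By Lemmas~\ref{lem:gram}, \ref{lem:reduce}, and~\ref{lem:HM} and the triangle inequality, $g(d,n,\eta)\le(\sqrt{12}+\sqrt{1032})^2\eta d\le1300\,\eta d$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The previous section showed that the energy cannot be very small. We now show that a vector of small energy forces a frame to be far from $\F$, and then construct frames that have such vectors.

\subsection{A Test for Large Distance}

Write $\osc(x)=\max_ix_i-\min_ix_i$.

\begin{lemma}\label{lem:test}
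Let $V$ be a Parseval frame with squared norms $p+b_i$, and let $R=\dist(V,\F)$. Then, for every $x\in\R^n$,
\[
|\langle b,x\rangle|\le2R\,E_V(x)^{1/2}+R^2\osc(x).
\]
\end{lemma}

\begin{proof}
After adding a constant to $x$, we may assume that $\|X\|_{\mathrm{op}}=\osc(x)/2$. Let $P=V^*V$. By Lemma~\ref{lem:gram}, there is $Q\in\G$ such that $\Delta=Q-P$ satisfies $\|\Delta\|_\Fr^2\le2R^2$. The identity $Q^2=Q$ gives
\[
P\Delta P=-P\Delta^2P,\qquad(I-P)\Delta(I-P)=(I-P)\Delta^2(I-P).
\]
These two blocks of $\Delta$ contribute at most $\|X\|_{\mathrm{op}}\|\Delta\|_\Fr^2\le R^2\osc(x)$ to $|\tr(X\Delta)|=|\langle b,x\rangle|$. The two off-diagonal blocks contribute at most
\[
2\,\|PX(I-P)\|_\Fr\,\|(I-P)\Delta P\|_\Fr\le2\,E_V(x)^{1/2}R .\qedhere
\]
\end{proof}

\subsection{Chain Frames}\label{sec:chain}

Let $c\in(0,3/4]^n$ have sum $d$, and let $\sigma_k,k_j,y_j,z_j$ be as before. We construct a real Parseval frame with squared norms $c$ whose partial frame operators $S_k=\sum_{i\le k}v_iv_i^*$ each have at most one eigenvalue outside $\{0,1\}$. For $1\le j<d$, put
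\[
\rho_j\coloneqq\frac{y_jz_j}{(1-y_j)(1-z_j)} .
\]
Since $y_j+z_j=c_{k_j}\le3/4$, we have $\rho_j\le9/25$. Using the standard basis of $\R^d$, define unit vectors
\[
q_1=e_1,\qquad q_{j+1}=\sqrt{\rho_j}\,q_j+\sqrt{1-\rho_j}\,e_{j+1},\qquad h_j=\sqrt{1-\rho_j}\,q_j-\sqrt{\rho_j}\,e_{j+1},
\]
and let $h_d=q_d$. For each $j$, the vectors $h_1,\dots,h_{j-1},q_j$ form an orthonormal basis of the span of $e_1,\dots,e_j$. For $j\le j'$, we have $\langle q_j,q_{j'}\rangle^2=\rho_j\cdots\rho_{j'-1}$.

For $k_{j-1}<i<k_j$, let $v_i=\sqrt{c_i}\,q_j$, and let $v_n=\sqrt{c_n}\,q_d$. For $i=k_j$ with $j<d$, choose $v_i$ so that
\[
v_iv_i^*=h_jh_j^*+y_j\,q_{j+1}q_{j+1}^*-(1-z_j)\,q_jq_j^* .
\]
To see that this is possible, restrict the right-hand side to the plane spanned by $q_j$ and $q_{j+1}$. There it equals $I-(1-y_j)q_{j+1}q_{j+1}^*-(1-z_j)q_jq_j^*$, which has trace $y_j+z_j=c_i$ and determinant $y_jz_j-(1-y_j)(1-z_j)\rho_j=0$. By induction,
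\begin{equation}\label{eqn:partial}
S_k=\sum_{t<j}h_th_t^*+(\sigma_k-j+1)\,q_jq_j^*\qquad\text{for }k_{j-1}\le k<k_j,
\end{equation}
and $S_n=I_d$. We call $V$ the \emph{chain frame} with squared norms $c$.

\begin{lemma}\label{lem:chain}
Let $V$ be a chain frame, let $\gamma_j^-,\gamma_j^+\ge0$ for $1\le j<d$, and put
\begin{equation}\label{eqn:x}
x_i=\sum_{j=1}^{d-1}\bigl(\gamma_j^-\mathbf 1_{i>k_j-1}+\gamma_j^+\mathbf 1_{i>k_j}\bigr).
\end{equation}
Then
\[
E_V(x)\le\sum_{j=1}^{d-1}\bigl((\gamma_j^-)^2z_j+(\gamma_j^+)^2y_j\bigr)+30\sum_{j=1}^{d-1}\bigl(\gamma_j^-z_j+\gamma_j^+y_j\bigr)^2 .
\]
\end{lemma}

\begin{proof}
For $k\le l$, the bilinear form associated with $E_V$, evaluated at $(\mathbf 1_{i>k})_i$ and $(\mathbf 1_{i>l})_i$, equals
\[
w(k,l)\coloneqq\sum_{i\le k,\ i'>l}|P_{ii'}|^2=\tr\bigl(S_k(I-S_l)\bigr).
\]
If $k_{j-1}\le k<k_j$ and $k_{j'-1}\le l<k_{j'}$, then~\eqref{eqn:partial} gives $I-S_l=(j'-\sigma_l)q_{j'}q_{j'}^*+\sum_{t>j'}e_te_t^*$, and hence
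\[
w(k,l)=(\sigma_k-j+1)(j'-\sigma_l)\,\rho_j\cdots\rho_{j'-1}.
\]
In particular,
\[
w(k_j-1,k_j-1)\le z_j,\qquad w(k_j,k_j)\le y_j,\qquad w(k_j-1,k_j)=y_jz_j .
\]
Now let $j<j'$, $k\in\{k_j-1,k_j\}$, and $l\in\{k_{j'}-1,k_{j'}\}$. Then $w(k,l)$ is the product of $\rho_{j+1}\cdots\rho_{j'-1}$ and two further factors. The first is $(1-z_j)\rho_j\le3z_j$ if $k=k_j-1$, and $y_j$ if $k=k_j$. The second is $z_{j'}$ if $l=k_{j'}-1$, and $(1-y_{j'})\rho_{j'}\le3y_{j'}$ if $l=k_{j'}$. With $\theta_j=\gamma_j^-z_j+\gamma_j^+y_j$, the cross terms in $E_V(x)$ therefore add up to at most
\[
\sum_j\theta_j^2+18\sum_{j<j'}\Bigl(\frac9{25}\Bigr)^{j'-j-1}\theta_j\theta_{j'}\le30\sum_j\theta_j^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:parseval}}

Our examples shorten the first half of the vectors and lengthen the second half. Put $s_i=\sign(2i-n-1)$, and note that
\begin{equation}\label{eqn:s}
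p\sum_{i>k}s_i=\varphi(kp)\qquad\text{for }0\le k\le n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:parseval}]
We begin with the upper bound. Proposition~\ref{prop:linear} gives $g\lesssim\eta d$, so it remains to show that $g\lesssim\eta^2d^2\kappa(d,n)$ when $\gcd(d,n)=1$. For $d=1$, rescaling each vector gives $g\le\eta^2$. For $d\ge2$ and $\eta nd\le1$, we use Proposition~\ref{prop:quadratic} and Lemma~\ref{lem:arith}(a). For $d\ge2$ and $\eta nd>1$, we have $\eta d\le\eta^2d^2n\lesssim\eta^2d^2\kappa(d,n)$.

For the lower bound, let $V$ be the chain frame with squared norms $c_i=p+b_i$, where $b_i=\eta ps_i$. These are at most $5/8$. Put $R=\dist(V,\F)$. By Lemma~\ref{lem:test}, every $x$ with $\langle b,x\rangle>0$ satisfies
\begin{equation}\label{eqn:R}
g(d,n,\eta)\ge R^2\gtrsim\min\left\{\frac{\langle b,x\rangle}{\osc(x)},\ \frac{\langle b,x\rangle^2}{E_V(x)}\right\}.
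\end{equation}
If $d=1$, we take $x=s$. Then $\langle b,x\rangle\ge\eta/2$, $\osc(x)=2$, and $E_V(x)\le1$, so $g\gtrsim\eta^2$.

Suppose that $d\ge2$. For $1\le j<d$, let $\delta_j=\min\{y_j,z_j\}$ be the distance from $j$ to the nearest partial sum $\sigma_k$. By~\eqref{eqn:s}, we have $\sigma_k=kp-\eta\varphi(kp)$, and so
\[
\delta_j\le\min\bigl\{5p/8,\ \dist(j,p\Z)+\eta d/2\bigr\}.
\]
The nearest partial sum satisfies $\varphi(j)\le\frac54\varphi(kp)+\frac5{16}$, which implies $\varphi(kp)\ge\varphi(j)/2$. Given numbers $\gamma_j\ge0$, define $x$ by~\eqref{eqn:x}, taking $(\gamma_j^-,\gamma_j^+)=(\gamma_j,0)$ if $z_j\le y_j$ and $(0,\gamma_j)$ otherwise. By~\eqref{eqn:s} and Lemma~\ref{lem:chain},
\[
\osc(x)=\sum_j\gamma_j,\qquad
\langle b,x\rangle\ge\frac\eta2\sum_j\gamma_j\varphi(j),\qquad
E_V(x)\le31\sum_j\gamma_j^2\delta_j .
\]
We choose the $\gamma_j$ in one of three ways.

\smallskip

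\noindent\emph{Case 1: $\eta nd\ge1$.} Take $\gamma_j=1$ for all $j$. Then $\osc(x)\le d$, $\langle b,x\rangle\gtrsim\eta d^2$, and $E_V(x)\lesssim d^2/n$. By~\eqref{eqn:R}, $g\gtrsim\min\{\eta d,\eta^2d^2n\}=\eta d$.

\smallskip

\noindent\emph{Case 2: $t=\gcd(d,n)>1$.} The integer $j=\lfloor t/2\rfloor d/t$ lies in $p\Z$ and in $[d/3,d/2]$. Take $\gamma_j=1$ for this $j$, and let the others vanish. Then $\osc(x)=1$, $\langle b,x\rangle\gtrsim\eta d$, and $E_V(x)\lesssim\eta d$. Again $g\gtrsim\eta d$.

\smallskip

\noindent\emph{Case 3: $\gcd(d,n)=1$ and $\eta nd<1$.} Since $\dist(j,p\Z)\ge1/n$, we have $\delta_j\le2\dist(j,p\Z)$. Take $\gamma_j=\varphi(j)/\dist(j,p\Z)$. Then $\osc(x)\le\Lambda_1$, $\langle b,x\rangle\gtrsim\eta\Lambda_2$, and $E_V(x)\lesssim\Lambda_2$. By~\eqref{eqn:R} and Lemma~\ref{lem:arith}(a),
\[
g\gtrsim\min\{\eta\Lambda_2/\Lambda_1,\ \eta^2\Lambda_2\}\asymp\min\{\eta d,\ \eta^2d^2\kappa(d,n)\}.\qedhere
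\]
\end{proof}

\section{On the Optimal Constant}\label{sec:sharp}

The same sum $\Lambda_2$ appears in the Poincar\'e inequality and in the energy of a chain frame, each time with coefficient one. This allows us to go beyond the order of magnitude in the quadratic range.

\begin{theorem}[Asymptotics of the Paulsen Function]\label{thm:sharp}
Let $2\le d\le n/2$ with $\gcd(d,n)=1$, and put $\ell=\log(1+a(d,n))$. Then, for $0<\varepsilon<1$,
\[
f(d,n,\varepsilon)=\left(1+O\Bigl(\varepsilon nd\ell+\sqrt{\tfrac{d}{n\ell}}\Bigr)\right)2n\varepsilon^2\sum_{j=1}^{d-1}\frac{\min\{j,d-j\}^2}{jn\bmod d}.
\]
\end{theorem}

\begin{example}
For $d=2$ and odd $n\to\infty$, the theorem gives $f(2,n,\varepsilon)\sim2n\varepsilon^2$ whenever $\varepsilon n\to0$. For odd $d\to\infty$ and $n=2d+2$, we have $a=(d-1)/2$, and the sum equals $\frac18d^2\log d+O(d^2)$. Hence $f(d,2d+2,\varepsilon)\sim\frac12\varepsilon^2d^3\log d$ whenever $\varepsilon d^2\log d\to0$.
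\end{example}

\begin{remark}
The theorem does not identify the leading constant when $n/d$ and $a$ both stay bounded, nor at or above the transition $\varepsilon\asymp1/(nd\ell)$. In those ranges we obtain only the order given by Theorem~\ref{thm:main}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sharp}}

The extremal frames are now neither Parseval nor equal-norm. We arrange for the two errors to reinforce each other.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:arith}(a), the main term is $\varepsilon^2\Lambda_2$, and $\Lambda_2\asymp nd^2\ell$. Put $\omega=\varepsilon nd\ell+\sqrt{d/(n\ell)}$. Theorem~\ref{thm:main} gives $0\le f\lesssim\varepsilon^2\Lambda_2$, so we may assume that $\omega$ is smaller than a suitable absolute constant. Note that $\sqrt{d/\Lambda_2}$ and $d^3/\Lambda_2$ are both $O(\omega)$.

By~\eqref{eqn:polar} and Proposition~\ref{prop:quadratic} with $\eta=2\varepsilon/(1-\varepsilon)$,
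\[
\sqrt f\le\varepsilon\sqrt d+\varepsilon\sqrt{d+\Lambda_2}\,\bigl(1+O(\varepsilon nd)\bigr)=\varepsilon\sqrt{\Lambda_2}\,(1+O(\omega)).
\]

For the lower bound, let $\mathcal C$ be the compact convex set of vectors $c$ with sum $d$ and $|c_i-p|\le5\varepsilon p$ for all $i$. For $c\in\mathcal C$, let $V$ be the chain frame with squared norms $c$, and put
\[
Z=\sum_{j=1}^d\bigl(\varphi(j)-\varphi(j-1)\bigr)h_jh_j^* .
\]
Then $\|Z\|_{\mathrm{op}}\le1$ and $\tr Z=0$. By Lemma~\ref{lem:arith}(b), the indices $k_j$ are constant on $\mathcal C$, so the numbers $\zeta_i(c)=v_i^*Zv_i/c_i\in[-1,1]$ depend continuously on $c$. Send $c$ to the vector with sum $d$ whose entries are proportional to $(1+\varepsilon s_i)/(1+\varepsilon\zeta_i(c))$. For $\varepsilon\le1/20$, this is a continuous map of $\mathcal C$ into itself. We fix a point $c$ given by Brouwer's fixed point theorem. For some $\lambda>0$, it satisfies
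\[
c_i+\varepsilon v_i^*Zv_i=\lambda p(1+\varepsilon s_i)\qquad\text{for all }i,
\]
and summing over $i$ shows that $\lambda=1$. Consequently, $U=(I+\varepsilon Z)^{1/2}V$ has frame operator $I+\varepsilon Z$ and squared norms $p(1+\varepsilon s_i)$. Thus $U\in\epsF$, and $\|U-V\|_\Fr\le\varepsilon\sqrt d$.

It remains to bound $R=\dist(V,\F)$ from below. Put $b_i=c_i-p=\varepsilon(ps_i-v_i^*Zv_i)$. By~\eqref{eqn:partial}, $\tr(ZS_{k_j})=\varphi(j)+O(p)$, and removing one frame vector changes this trace by $O(p)$. Together with~\eqref{eqn:s}, this gives
\[
\sum_{i>k}b_i=\varepsilon\bigl(\varphi(kp)+\tr(ZS_k)\bigr)=\varepsilon\bigl(2\varphi(j)+O(p)\bigr)\qquad\text{for }k\in\{k_j-1,k_j\}.
\]
Define $x$ by~\eqref{eqn:x}, with
\begin{equation}\label{eqn:gamma}
\gamma_j^-=\varphi(j)/z_j,\qquad\gamma_j^+=\varphi(j)/y_j .
\end{equation}
Lemmas~\ref{lem:arith} and~\ref{lem:chain} then yield $\osc(x)=\Lambda_1(c)\lesssim nd\ell$ and
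\begin{align*}
\langle b,x\rangle&=2\varepsilon\Lambda_2(c)+O(\varepsilon d^2\ell)=2\varepsilon\Lambda_2\,(1+O(\omega)),\\
E_V(x)&\le\Lambda_2(c)+O(d^3)=\Lambda_2\,(1+O(\omega)).
\end{align*}
By Proposition~\ref{prop:quadratic}, $R^2\lesssim\varepsilon^2\Lambda_2$, so $R^2\osc(x)=O(\omega\varepsilon\Lambda_2)$. Lemma~\ref{lem:test} now gives $R\ge\varepsilon\sqrt{\Lambda_2}\,(1-O(\omega))$. Since $\sqrt f\ge R-\varepsilon\sqrt d$, the proof is complete.
\end{proof}

\subsection{Application to the Spectral Gap}

For $V\in\F$, the matrix with entries $|\langle v_i,v_{i'}\rangle|^2/p$ is doubly stochastic, and its \emph{spectral gap} is
\[
\lambda(V)=\min\Bigl\{\frac{E_V(x)}{p\|x\|^2}:\ x\ne0,\ \sum_ix_i=0\Bigr\}.
\]
Up to a factor of two, this is the quantity in the spectral gap condition of~\cite{KLR}.

\begin{corollary}\label{cor:gap}
If $2\le d\le n/2$ and $\gcd(d,n)=1$, then
\[
\min_{V\in\F}\lambda(V)\asymp\frac1{nd\log(1+a(d,n))}.
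\]
\end{corollary}

\begin{proof}
Let $V\in\F$ and let $x$ have sum zero, with the indices ordered so that $x$ is nondecreasing. Put $\nu_j^2=\int_{j-1}^j(\tilde x-\mu_j)^2$, so that $\sum_j\nu_j^2\le E_V(x)$ by Lemma~\ref{lem:rearrangement}. Since $\tilde x$ is constant on $(j-z_j,j+y_j)$,
\[
|\mu_{j+1}-\mu_j|\le\frac{\nu_j}{\sqrt{z_j}}+\frac{\nu_{j+1}}{\sqrt{y_j}} .
\]
Let $J=\lceil d/2\rceil$. When the differences $\mu_t-\mu_J$ are written as telescoping sums, the increment $\mu_{j+1}-\mu_j$ occurs in $\varphi(j)$ of them. The triangle and Cauchy--Schwarz inequalities therefore give
\[
\Bigl(\sum_t(\mu_t-\mu_J)^2\Bigr)^{1/2}\le\sum_{j=1}^{d-1}\sqrt{\varphi(j)}\,|\mu_{j+1}-\mu_j|\le\bigl(2\Lambda_1E_V(x)\bigr)^{1/2}.
\]
Hence $p\|x\|^2\le\int_0^d(\tilde x-\mu_J)^2\le(1+2\Lambda_1)E_V(x)$, and so $\lambda(V)\ge1/(1+2\Lambda_1)$.

Conversely, let $V$ be the equal-norm chain frame. Define $x$ by~\eqref{eqn:x} and~\eqref{eqn:gamma}, and subtract its mean. Then $E_V(x)\lesssim\Lambda_2$ by Lemma~\ref{lem:chain}, while~\eqref{eqn:s} gives $p\langle s,x\rangle\ge\Lambda_2/2$. By the Cauchy--Schwarz inequality, $p\|x\|^2\ge\Lambda_2^2/(4d)$, so $\lambda(V)\lesssim d/\Lambda_2$. The result follows from Lemma~\ref{lem:arith}(a).
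\end{proof}

\end{document}
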